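# Newton's method and the unstable solution of a convex equation: global convergence for the one-dimensional Ambrosetti–Prodi problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a semilocal theorem on the convergence of the undamped Newton method to the *unstable* fixed point of a convex increasing operator. It applies when the instability disappears on removing a rank-one term, and it uses order inequalities in place of Hölder constants. The main consequence concerns $v''+f(v)+g=0$, $v(0)=v(1)=0$, where $f\in C^1$ is convex, $f'$ is bounded and $\sup f'<4\pi^2$. If this problem has a nondegenerate solution, then Newton's method converges from every continuous initial guess with invertible linearization. The sign of the first eigenvalue of that linearization determines the limit. The constant $4\pi^2$, which is the second Dirichlet eigenvalue, is optimal. On smooth domains of higher dimension, convergence holds for increasing $f$ under a slope bound exceeding the first eigenvalue, but on balls it fails below the second. We also obtain explicit intervals of constant initial guesses that lead to the positive solution of $v''+v^{1+p}=0$, $0<p\le1$.

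**Keywords:** Newton's method; semilocal convergence; global convergence; convex operator; unstable solution; Ambrosetti–Prodi problem; Lane–Emden equation.

**AMS Subject Classification:** 65J15, 47H07, 47J25, 65L10, 35J61.

## 1. Introduction

We are concerned with approximating the solutions of an equation

$$\mathcal F(v):=v-T(v)=0, \tag{1.1}$$

where $T$ is a differentiable, convex and increasing operator on a space of continuous functions. Newton's method is

$$v_{n+1}=v_n-\mathcal F'(v_n)^{-1}\mathcal F(v_n),\qquad n=0,1,2,\dots \tag{1.2}$$

The model for (1.1) is the integral form of the boundary value problem

$$\Delta v+f(v)+g=0\ \text{ in }\Omega,\qquad v=0\ \text{ on }\partial\Omega, \tag{1.3}$$

with convex $f$. Such problems often have one stable and one unstable solution.

Semilocal theorems of Kantorovich type [3, 9, 12, 15] apply to both solutions, but they require a short first step. Argyros and Khattri [3] weakened this requirement for operators with Hölder continuous derivative. Their example is a discretization of $v''+v^{3/2}=0$, started from the constant $50$, and the solution sought is unstable. We shall see in Section 5 that the first step there has length greater than $250$, while a singular point of the derivative lies at distance less than $7$. The convergence in that example therefore needs a different explanation.

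Convexity is known to allow long steps. The monotone theory of Baluev, Kalaba and Vandergraft [11, 14, 16] gives convergence from far away, but it needs $\mathcal F'(v)^{-1}\ge0$, and so it reaches only the stable solution. Monotone schemes for unstable solutions are available under a uniform anti-maximum principle, for instance for Neumann problems [7]. For Dirichlet conditions that principle fails. Other approaches change the algorithm, by damping [10] or by following the fibres of a Lyapunov–Schmidt reduction [8]. We know of no earlier global theorem for (1.2) itself on the unstable side of (1.3).

Let $\lambda_1<\lambda_2$ be the first two Dirichlet eigenvalues of $-\Delta$, and call $v$ *regular* if $\mathcal F'(v)$ is invertible. From a general semilocal result (Theorem 3.4) and a counterexample, we obtain the following for convex $f\in C^1$, assuming that (1.3) has a regular solution.

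1. On an interval, if $f'$ is bounded and $\sup f'<\lambda_2$, then Newton's method converges from **every** regular initial guess. Stable guesses lead to the stable solution, and unstable guesses to the unstable one. The same is true for the finite difference equations, with their own $\lambda_2$. For the differential equation, $\lambda_2$ cannot be replaced by a larger number.
2. On any smooth bounded domain, the same conclusion holds if $f'\ge0$ and $\sup f'<\Lambda$, for a constant $\Lambda=\Lambda(\Omega)>\lambda_1$.
3. On balls of dimension at least two, the conclusion can fail although $\sup f'<\lambda_2$.

The idea can be seen in the Green function of $z''+k^2z$ on $(0,1)$,

$$-\frac{\sin(k\min\{x,y\})\,\sin(k(1-\max\{x,y\}))}{k\sin k}.$$

For $\pi<k<2\pi$ it changes sign, but its row $x=1/2$ is positive. As a result the single number $v_n(1/2)$ decreases along the iteration, and this turns out to control the whole sequence.

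Section 2 contains the hypotheses and earlier results. The semilocal analysis is in Section 3. Section 4 treats boundary value problems, and Section 5 treats the Lane–Emden equation and the example of [3].

## 2. Preliminaries

Let $S$ be a compact metric space, possibly finite, and let $\mathbf X=C(S)$ carry the maximum norm and the pointwise order. A linear operator is *positive* if it preserves nonnegativity. We write $r(B)$ for the spectral radius of $B$. If $B$ is positive and $r(B)<1$, then $(I-B)^{-1}=\sum_j B^j$ is positive.

The criteria of [3, 9] use the center-Hölder condition

$$\|\mathcal F'(v_0)^{-1}(\mathcal F'(v)-\mathcal F'(v_0))\|\le L_0\|v-v_0\|^p,$$

and they imply

$$L_0\eta^p<1,\qquad \eta=\|v_1-v_0\|. \tag{2.1}$$

By the Banach lemma, every point within distance $\eta$ of $v_0$ is then regular. We shall not assume (2.1).

Fix $\psi\in\mathbf X$ with $\psi\ge0$, $\psi\ne0$, and suppose that

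$$T(v)=P(v)+Q(v)\psi,\qquad P:\mathbf X\to\mathbf X,\quad Q:\mathbf X\to\mathbb R. \tag{2.2}$$

Splitting a rank-one minorant off a positive kernel is a device of Nummelin [13] from the theory of Markov chains. We denote tangent maps by

$$P_u(v)=P(u)+P'(u)(v-u),$$

and similarly $Q_u$ and $T_u$. Thus (1.2) reads $v_{n+1}=T_{v_n}(v_{n+1})$. Our conditions are as follows.

- **(C1)** $P$ and $Q$ are continuously Fréchet differentiable, their derivatives are positive, and $P_u(v)\le P(v)$, $Q_u(v)\le Q(v)$ for all $u,v$.
- **(C2)** For each $u$ there is a constant $C$ with $P'(u)1\le C\psi$. For each bounded $\mathbf B\subset\mathbf X$, the set $\{T_u(v):u,v\in\mathbf B\}$ is relatively compact.
- **(C3)** There are $w\in\mathbf X$ and $\varepsilon>0$ with $T(w)+\varepsilon\psi\le w$.

We put $\underline t=Q(w)+\varepsilon$. A point $u$ is called *stable* if $r(T'(u))<1$, *unstable* if $r(T'(u))>1$, and *admissible* if $r(P'(u))<1$.

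By (C2), a bounded Newton sequence is relatively compact. Hence:

$$\text{a bounded, pointwise convergent Newton sequence converges in norm to a solution.} \tag{2.3}$$

We recall two results on (1.3), for a smooth bounded domain $\Omega$. Ambrosetti and Prodi [1] considered $f\in C^2$ with

$$f''>0,\qquad 0<f'(-\infty)<\lambda_1<f'(+\infty)<\lambda_2. \tag{2.4}$$

They showed that a hypersurface divides the Hölder continuous data $g$ into two regions. In one there is no solution, and in the other there are exactly two, both regular. Berger and Podolak [5] reduced this problem to a scalar equation. We also use scalar reductions, but our proofs do not depend on these theorems.

The second result is [6, Lemma 3.2]. With $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$, there is $c_\Omega>0$ such that

$$(-\Delta)^{-1}u\ \ge\ c_\Omega\,\varrho\int_\Omega \varrho\,u\,dx\qquad\text{for all bounded }u\ge0. \tag{2.5}$$

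For background on convex operators in ordered spaces, see [2].

## 3. Semilocal convergence analysis

Conditions (C1)–(C3) are assumed through Remark 3.5. We begin with three auxiliary results.

**Lemma 3.1.** *Let $B$ be a positive operator with $B1\le C\psi$. Suppose that $z\ge0$ and $z\ge Bz+a\psi$ for some $a>0$. Then $r(B)<1$ and $(I-B)^{-1}\psi\le z/a$.*

*Proof.* Choose $\delta>0$ with $\delta C\le a$, and put $e=z+\delta$. Then

$$Be\le z\le(1-\delta/\|e\|)\,e.$$

Since $e\ge\delta$, this gives $r(B)<1$. Now apply $(I-B)^{-1}$ to $(I-B)z\ge a\psi$. $\square$

For admissible $u$ and $t\in\mathbb R$, let $V_u(t)$ be the unique solution of the linear equation $V=P_u(V)+t\psi$. Define

$$h_u=(I-P'(u))^{-1}\psi,\qquad s_u=Q'(u)h_u,\qquad \varphi_u(t)=Q_u(V_u(t))-t.$$

Then $V_u(t)=V_u(0)+th_u$, and $\varphi_u$ is affine with slope $s_u-1$.

**Lemma 3.2.** *Let $u$ be admissible.*

*(a) The numbers $s_u-1$ and $r(T'(u))-1$ have the same sign, and $u$ is regular if and only if $s_u\neq1$. In that case the Newton successor of $u$ is $u^+=V_u(t^+)$, where $t^+=Q_u(u^+)$ is the zero of $\varphi_u$.*

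*(b) If $z\ge P(z)+t\psi$, then $V_u(t)\le z$ and $\varphi_u(t)\le Q(z)-t$. In particular,*

$$\varphi_u(\underline t)\le-\varepsilon<0. \tag{3.1}$$

*(c) If $u\le P(u)+t\psi$, then $u\le V_u(t)$ and $\varphi_u(t)\ge Q(u)-t$.*

*Proof.* (a) From $h_u=\psi+P'(u)h_u$ and (C2) we get $\psi\le h_u\le C\psi$. Moreover,

$$T'(u)h_u=h_u+(s_u-1)\psi.$$

If $s_u<1$, Lemma 3.1 gives $r(T'(u))<1$. If $s_u>1$, then $T'(u)h_u\ge(1+c)h_u$ for some $c>0$, so $r(T'(u))>1$. If $s_u=1$, then $h_u$ lies in the kernel of $\mathcal F'(u)$. In this case $T'(u)^n1\le C'h_u$ for all $n\ge1$, so $r(T'(u))=1$.

The equation $\mathcal F'(u)v=y$ is equivalent to

$$v=(I-P'(u))^{-1}y+\tau h_u,\qquad \tau=Q'(u)v,$$

which is uniquely solvable when $s_u\ne1$. Likewise, $u^+=T_u(u^+)$ is equivalent to $u^+=V_u(t)$ with $t=Q_u(u^+)$.

(b) By convexity $z\ge P_u(z)+t\psi$, so $(I-P'(u))(z-V_u(t))\ge0$. Hence $V_u(t)\le z$ and

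$$Q_u(V_u(t))\le Q_u(z)\le Q(z).$$

The choice $z=w$, $t=\underline t$ gives (3.1).

(c) Since $P(u)=P_u(u)$, we have $(I-P'(u))(V_u(t)-u)\ge0$. Hence $V_u(t)\ge u$ and $Q_u(V_u(t))\ge Q(u)$. $\square$

The next lemma settles the stable side. Its sufficiency part is the classical monotone convergence theorem [11, 14, 16].

**Lemma 3.3.** *There is at most one stable solution. Newton's method is well defined and converges to a stable solution if and only if $v_0$ is stable. In that case $v_1\le v_2\le\dots\le w$.*

*Proof.* If $u$ is a stable solution and $v$ is any solution, then $v-u\ge T'(u)(v-u)$, so $v\ge u$. This proves uniqueness.

Suppose that $v\le T_u(v)$ for some $u,v$. By (C3) and convexity,

$$w-v\ge T'(u)(w-v)+\varepsilon\psi.$$

Lemma 3.1 and the positivity of the Neumann series show that

$$u\text{ is stable}\iff v\le w. \tag{3.2}$$

Whenever $v_{n+1}$ is defined, we have $v_{n+1}=T_{v_n}(v_{n+1})\le T(v_{n+1})$. So (3.2) applies with $v=v_{n+1}$, both for $u=v_n$ and for $u=v_{n+1}$. Thus $v_{n+1}$ is stable if and only if $v_n$ is.

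Stability is an open condition. Convergence to a stable solution therefore forces $v_0$ to be stable.

Conversely, let $v_0$ be stable. Then all iterates exist and are stable. For $n\ge1$ we have $v_n\le w$ and

$$v_{n+1}-v_n=(I-T'(v_n))^{-1}(T(v_n)-v_n)\ge0.$$

By (2.3) the iterates converge to a solution below $w$, which is stable by (3.2). $\square$

We now state the main semilocal theorem. Put $t_{n+1}=Q_{v_n}(v_{n+1})$, and abbreviate the subscript $v_n$ to $n$.

**Theorem 3.4.** *Assume (C1)–(C3), and let $v_0$ satisfy*

$$r(P'(v_0))<1<r(T'(v_0)). \tag{3.3}$$

*Suppose that there are $\bar v\in\mathbf X$ and $\bar t\in\mathbb R$ such that*

$$\bar v\ge P(\bar v)+\bar t\,\psi,\qquad \bar t>t_1. \tag{3.4}$$

*Then Newton's method is well defined and converges to a regular solution $v^\star$, which is the only admissible unstable solution. With $z_n=(\bar v-v_n)/(\bar t-t_n)$, we have*

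$$\underline t<t_{n+1}\le t_n,\qquad 0\le z_{n+1}\le z_n\qquad(n\ge1), \tag{3.5}$$

*and $t_n\to t^\star:=Q(v^\star)$. The convergence is superlinear. Its order is at least $1+p$ if $T'$ is $p$-Hölder continuous near $v^\star$.*

*Proof.* We show by induction on $n\ge1$ that $v_{n-1}$ is admissible and unstable, and that $t_n\le t_1$. For $n=1$ this is (3.3). Assume it for some $n$.

The function $\varphi_{n-1}$ is increasing and vanishes at $t_n$, so (3.1) gives $t_n>\underline t$. By Lemma 3.2(b),

$$v_n=V_{n-1}(t_n)\le V_{n-1}(\bar t)\le\bar v,$$

so $z_n\ge0$. Convexity gives

$$v_n\le P(v_n)+t_n\psi,\qquad t_n\le Q(v_n). \tag{3.6}$$

Subtracting the first inequality from (3.4) and using convexity again, we obtain

$$z_n\ge P'(v_n)z_n+\psi. \tag{3.7}$$

By Lemma 3.1, $v_n$ is admissible and $h_n\le z_n$.

Lemma 3.2(c) and (3.6) now give

$$V_n(t_n)\ge v_n,\qquad \varphi_n(t_n)\ge Q(v_n)-t_n\ge0. \tag{3.8}$$

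The affine function $\varphi_n$ is negative at $\underline t$ and nonnegative at $t_n>\underline t$. Its slope is therefore positive, so $v_n$ is unstable. Its zero $t_{n+1}$ lies in $(\underline t,t_n]$. This completes the induction.

Next,

$$v_{n+1}=V_n(t_n)-(t_n-t_{n+1})h_n\ge v_n-(t_n-t_{n+1})z_n.$$

Hence $\bar v-v_{n+1}\le(\bar t-t_{n+1})z_n$, which proves (3.5). The sequence $v_n=\bar v-(\bar t-t_n)z_n$ is thus bounded and pointwise convergent. By (2.3) it converges in norm to a solution $v^\star$, and $t_n\to t^\star\ge\underline t$.

Passing to the limit in (3.7) shows that $v^\star$ is admissible. Every admissible solution $u$ satisfies

$$V_u(Q(u))=u,\qquad \varphi_u(Q(u))=0. \tag{3.9}$$

Together with (3.1) and $t^\star\ge\underline t$, this shows that $\varphi_{v^\star}$ has positive slope. So $v^\star$ is unstable and regular.

Let $u$ and $u'$ be admissible unstable solutions. Lemma 3.2(b) gives $\varphi_u(Q(u'))\le0$, so $Q(u')\le Q(u)$. By symmetry the two values are equal. The same lemma then gives $u=V_u(Q(u'))\le u'$, and by symmetry $u=u'$.

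The assertions on the rate follow from the identity

$$v_{n+1}-v^\star=\mathcal F'(v_n)^{-1}\int_0^1\big[\mathcal F'(v_n)-\mathcal F'(v^\star+\theta(v_n-v^\star))\big](v_n-v^\star)\,d\theta.\qquad\square$$

**Remark 3.5.** As in [3, Lemmas 3.3 and 3.4], the hypotheses may be tested after $N$ steps. In this form they are also necessary. Suppose that a Newton sequence converges to an admissible unstable solution $v^\star$. The implicit function theorem gives $\bar v=P(\bar v)+\bar t\psi$ for some $\bar t>Q(v^\star)$. Admissibility is an open condition, $s_u$ is continuous, and $t_n\to Q(v^\star)$. So (3.3) and (3.4) hold with $v_N$ as initial point for all large $N$.

We next consider Hammerstein operators. Let $\nu$ be a finite positive measure on $S$. For $\gamma>0$, put $\mu(u)=\gamma\int\psi u\,d\nu$. We assume:

- **(H)** $K$ is a compact linear operator on $\mathbf X$, symmetric with respect to $\nu$, with $K1\le C\psi$. The operator $K_0u=Ku-\mu(u)\psi$ is positive.

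For $g\in\mathbf X$ and a convex nondecreasing $f\in C^1(\mathbb R)$, let

$$T(v)=K(f(v)+g),\qquad P(v)=K_0(f(v)+g),\qquad Q(v)=\mu(f(v)+g). \tag{3.10}$$

**Lemma 3.6.** *Under (H), conditions (C1) and (C2) hold for (3.10). Condition (C3) holds if (1.1) has a regular solution.*

*Proof.* The first assertion is immediate. Let $u$ be a regular solution, and put $w=u+\delta\mathcal F'(u)^{-1}\psi$. Then $w-T(w)=\delta\psi-K\rho$ with $\|\rho\|=o(\delta)$. Since $K\rho\le C\|\rho\|\psi$, condition (C3) holds for small $\delta>0$. $\square$

**Theorem 3.7.** *Assume (H), and let $T$ be given by (3.10). Suppose that $b=\sup f'$ is finite, that $b\,r(K_0)<1$, and that (1.1) has a regular solution.*

*(a) There are at most two solutions, at most one stable and at most one unstable. Newton's method converges from every regular $v_0$, and its limit is the solution of the same type as $v_0$.*

*(b) There is $\theta<1$ such that, for all unstable $v_0$,*

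$$0\le t_{n+1}-t^\star\le\theta\,(t_n-t^\star)\qquad(n\ge1).$$

*If also $\|K\rho\|\le C\mu(\rho)$ for all $\rho\ge0$, then $\|v_n-v^\star\|\le C'(t_n-t^\star)$ for $n\ge1$, with $C'$ independent of $v_0$.*

*Proof.* (a) Put $R=(I-bK_0)^{-1}$. Since $0\le P'(u)\le bK_0$, every $u$ is admissible and $(I-P'(u))^{-1}\le R$. By (3.1) and (3.9), every solution is regular. By Lemma 3.2(a), every regular point is stable or unstable.

Choose $A\ge0$ with $f(s)+g\le A+bs$ for all $s\ge0$. For any $\bar t>0$, the function

$$\bar v=R(AK_01+\bar t\psi)\ge0$$

satisfies $\bar v\ge P(\bar v)+\bar t\psi$. So (3.4) can always be met, and (a) follows from Lemma 3.3 and Theorem 3.4.

(b) We have $R\psi\le C_1\psi$ for some $C_1$, and $s_u\le\bar s:=b\mu(R\psi)$ for all $u$. Let

$$\rho_n=f(v_n)-f(v_{n-1})-f'(v_{n-1})(v_n-v_{n-1})\ge0.$$

Then

$$v_n=P(v_n)+t_n\psi-K_0\rho_n,\qquad Q(v_n)=t_n+\mu(\rho_n). \tag{3.11}$$

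By (3.8),

$$\mu(\rho_n)\le\varphi_n(t_n)\le(\bar s-1)(t_n-t_{n+1}). \tag{3.12}$$

Abbreviate the subscript $v^\star$ to $\star$. From $P\ge P_\star$ and (3.11) we get

$$v_n\ge V_\star(t_n)-RK_0\rho_n. \tag{3.13}$$

Consequently,

$$t_n+\mu(\rho_n)\ge Q_\star(v_n)\ge Q_\star(V_\star(t_n))-b\mu(RK_0\rho_n).$$

Since $I+bRK_0=R$ and $R$ is symmetric, this yields

$$(s_\star-1)(t_n-t^\star)=\varphi_\star(t_n)\le\mu(R\rho_n)\le C_1\mu(\rho_n).$$

With (3.12), we obtain the first claim for

$$\theta=1-\frac{s_\star-1}{C_1(\bar s-1)}.$$

Finally, $V_{n-1}(t^\star)\le v^\star$ by Lemma 3.2(b). Together with (3.13), this gives

$$-RK_0\rho_n\le v_n-v^\star\le(t_n-t^\star)R\psi.$$

The second claim follows from $\|K_0\rho_n\|\le C\mu(\rho_n)$ and (3.12). $\square$

## 4. Boundary value problems

Throughout this section $g$ is continuous. For (1.3), the initial guess may be any $v_0\in C(\overline\Omega)$, and Newton's method is

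$$\Delta v_{n+1}+f(v_n)+f'(v_n)(v_{n+1}-v_n)+g=0,\qquad v_{n+1}|_{\partial\Omega}=0.$$

Let $\lambda(v)$ be the first Dirichlet eigenvalue of $-\Delta-f'(v)$.

On $\Omega=(0,1)$ we have $\lambda_j=j^2\pi^2$. For $N\ge3$ we also consider the difference equations

$$N^2\big(v(x_{i-1})-2v(x_i)+v(x_{i+1})\big)+f(v(x_i))+g(x_i)=0, \tag{4.1}$$

where $x_i=i/N$, $0<i<N$, and $v(0)=v(1)=0$. For (4.1), the numbers $\lambda(v)$ and $\lambda_j=4N^2\sin^2(j\pi/2N)$ refer to the difference operator. Grid functions are interpolated linearly.

**Theorem 4.1.** *Consider (1.3) on $(0,1)$, or (4.1). Let $f\in C^1(\mathbb R)$ be convex, with $f'$ bounded and $\sup f'<\lambda_2$. Suppose that there is a regular solution. Then $v_0$ is regular if and only if $\lambda(v_0)\ne0$, and the following hold.*

*(a) If $\lambda(v_0)>0$, Newton's method converges to the only solution with $\lambda>0$.*

*(b) If $\lambda(v_0)<0$, Newton's method converges to the only solution $v^\star$ with $\lambda<0$. The numbers $v_n(1/2)$, $n\ge1$, are nonincreasing, and*

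$$\|v_n-v^\star\|\le C\theta^{\,n-1}\big(v_1(1/2)-v^\star(1/2)\big)\qquad(n\ge1),$$

*where $C$ and $\theta<1$ do not depend on $v_0$.*

*Proof.* Let $\nu$ be Lebesgue measure in the case of (1.3), and let $\nu=N^{-1}\sum_{0<i<N}\delta_{x_i}$ in the case of (4.1). Choose $c\ge0$ with $f'+c\ge0$. Define $z=Ku$ by

$$-z''+cz\,\nu=u\,\nu,\qquad z(0)=z(1)=0,$$

in the sense of distributions. Both problems become $v=K(f(v)+cv+g)$, with unchanged Newton iterates. By the variational characterization of eigenvalues, $1-r(T'(v))$ has the sign of $\lambda(v)$.

The Green function $G$ of $K$ is continuous and symmetric, and

$$0\le G(x,y)\le\min\{x,y\}\,(1-\max\{x,y\}).$$

Take $\gamma=G(\tfrac12,\tfrac12)$ and $\psi=G(\cdot,\tfrac12)/\gamma$. Then $\mu(u)=(Ku)(1/2)$. The function $\psi$ is positive in $(0,1)$ and has nonzero slopes at the endpoints, so it is comparable to $x(1-x)$. Hence $K1\le C\psi$, and $\|K\rho\|\le C\mu(\rho)$ for $\rho\ge0$.

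The function $K_0u=Ku-(Ku)(1/2)\psi$ vanishes at $0$, $1/2$ and $1$. On each half of the interval it solves the same equation as $Ku$. By the maximum principle $K_0$ is positive, so (H) holds. Since $\psi(1/2)=1$, we also have $t_n=v_n(1/2)$.

Let $\phi$ be $\sin2\pi x$, or its interpolant in the discrete case. Its zeros are $0$, $1/2$ and $1$, and all are simple. Thus

$$K_0|\phi|=\frac{|\phi|}{\lambda_2+c},\qquad K_01\le C|\phi|.$$

It follows that $r(K_0)=1/(\lambda_2+c)$. Now apply Theorem 3.7 to the function $f(s)+cs$. $\square$

Under (2.4), Theorem 4.1 determines both basins of attraction completely, for all data in the two-solution region.

**Theorem 4.2.** *For every smooth bounded domain $\Omega\subset\mathbb R^d$ there is $\Lambda>\lambda_1$ with the following property. Let $f\in C^1(\mathbb R)$ be convex, with $f'\ge0$ and $\sup f'<\Lambda$, and suppose that (1.3) has a regular solution. Then Newton's method converges from every regular $v_0$. Its limit is the only solution at which $\lambda$ has the sign of $\lambda(v_0)$.*

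*Proof.* Let $K=(-\Delta)^{-1}$, and let $\psi>0$ be the first eigenfunction, with $\int\psi^2=1$. Both $\psi$ and $K1$ are comparable to the distance to the boundary. By (2.5), condition (H) holds for some $\gamma\in(0,1/\lambda_1)$.

We have $K_0\psi=(\lambda_1^{-1}-\gamma)\psi$ and $K_01\le C\psi$. Hence $r(K_0)=\lambda_1^{-1}-\gamma$. Theorem 3.7 applies with $\Lambda=\lambda_1/(1-\gamma\lambda_1)$. $\square$

The next theorem shows that Theorem 4.1 is sharp, both in the constant and in the dimension.

**Theorem 4.3.** *Let $\Omega$ be a ball in $\mathbb R^d$. Let $b>\lambda_2$ if $d=1$, and let $b=\lambda_2$ if $d\ge2$. There are smooth functions $f$ and $g$, with*

$$f''>0,\qquad 0<f'(-\infty)<\lambda_1<f'(+\infty)<b,$$

*such that (1.3) has a regular solution and, for a nonempty open set of initial guesses, Newton's method is well defined but does not converge.*

*Proof.* By scaling, we may take the unit ball. We construct a piecewise linear equation on which Newton's method cycles, and embed it in the second eigenspace. Cycles of this kind are known for complementarity problems [4].

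*Step 1: a finite-dimensional model.* We need a finite set $Z\subset\mathbb R^d$ of unit vectors and a permutation $\xi\mapsto\xi^+$ of $Z$ without fixed points. We set $0^+=0$. We also need distinct unit vectors $a_i$ and numbers $m_i>0$, $|c_i|<1$ and $\delta$. Writing $J(\xi)=\{i:a_i\cdot\xi>c_i\}$, we require for every $\xi\in Z\cup\{0\}$ that:

- $|a_i\cdot\xi-c_i|>1/10$ for all $i$;
- $\zeta=\xi^+$ is the unique solution of

$$\delta\zeta+\sum_{i\in J(\xi)}m_i(a_i\cdot\zeta-c_i)\,a_i=0. \tag{4.2}$$

For $d=1$, take $Z=\{\pm1\}$, $\xi^+=-\xi$, $a_{1,2}=\pm1$, $c_i=1/2$, $m_i=1$ and $\delta=-3/2$.

For $d\ge2$, let $E(\vartheta)$ be the unit vector at angle $\vartheta$ in a fixed plane. Let $Z=\{E(0^\circ),E(120^\circ),E(240^\circ)\}$, and let $\xi^+$ be the rotation of $\xi$ by $-120^\circ$. We use six vectors $a_i$:

| Angles of $a_i$ | $c_i$ | $m_i$ |
|---|---|---|
| $90^\circ,\ 210^\circ,\ 330^\circ$ | $-3/4$ | $1$ |
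| $75^\circ,\ 195^\circ,\ 315^\circ$ | $1/2$ | $m$ |

The smallest value of $|a_i\cdot\xi-c_i|$ is $\sqrt3/2-3/4>1/10$. For $\xi=E(120^\circ)$, the set $J(\xi)$ corresponds to the angles $90^\circ$, $210^\circ$ and $75^\circ$. Equation (4.2) at $\zeta=E(0^\circ)$ then reads

$$\delta E(0^\circ)+\Big[\tfrac34E(90^\circ)+\big(\tfrac{\sqrt3}2-\tfrac34\big)E(30^\circ)\Big]=m\big(\tfrac12-\cos75^\circ\big)E(75^\circ).$$

The vector in brackets is $(0.100\ldots,\,0.808\ldots)$, whose angle lies strictly between $75^\circ$ and $90^\circ$. So the equation holds for suitable $\delta>0$ and $m>0$.

The other points of $Z$ follow by symmetry. The set $J(0)$ is the first row of the table, whose vectors add up to zero, so $\zeta=0$ solves (4.2) for $\xi=0$. Uniqueness follows from $\delta>0$.

*Step 2: the embedding.* The eigenspace of $\lambda_2$ consists of the functions $\xi\cdot\Phi$, $\xi\in\mathbb R^d$, where $\Phi(x)=j(|x|)\,x/|x|$ and $j\ge0$. Normalize so that $\max j=j(r_0)=1$. Then $\|\xi\cdot\Phi\|=|\xi|$, and $\int\Phi\Phi^{T}=\alpha I$ with $\alpha>0$.

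For small $\tau>0$, let $\Omega_i$ be the ball of volume $\tau m_i$ centered at $-r_0a_i$. On $\Omega_i$ we have $\Phi=-a_i+o(1)$ as $\tau\to0$. Choose $u\in C_c^\infty(\Omega)$ with $-4\le u\le0$ and $u=c_i-3$ on $\Omega_i$, such that $\{u\ne0\}\setminus\bigcup_i\Omega_i$ has measure at most $\tau^2$.

Fix a smooth concave function $\chi$ equal to $\min\{s,0\}$ for $|s|\ge1/30$, and put

$$H(s)=\frac{\tau\delta}{\alpha}\,s+\chi(s+3)-\tau^2\log(1+\exp(-s)).$$

Then $H''<0$ and $H'$ is bounded.

For $\xi\in Z\cup\{0\}$, let $B_\xi$ be the closed ball of radius $1/30$ about $\xi\cdot\Phi$ in $C(\overline\Omega)$. For $e\in B_\xi$, define

$$W=H'(u+e),\qquad Y=H(u+e)-H(u)-We.$$

Where $u=0$, the term $\chi$ contributes nothing to $W$ or $Y$. On $\Omega_i$ its argument is $c_i+e$. For small $\tau$ this has modulus greater than $1/30$, and it is negative exactly when $i\in J(\xi)$. Hence, uniformly in $e\in B_\xi$,

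$$\frac1\tau\int W\Phi\Phi^T=\delta I+\sum_{i\in J(\xi)}m_ia_ia_i^T+o(1),$$

$$\frac1\tau\int Y\Phi=-\sum_{i\in J(\xi)}m_ic_ia_i+\sum_{i\in J(0)}m_ic_ia_i+o(1).$$

The sum over $J(0)$ vanishes. By Step 1, we can fix $\tau$ so small that the matrices $\int W\Phi\Phi^T$ have uniformly bounded inverses, and that

$$\zeta_0:=-\Big(\int W\Phi\Phi^T\Big)^{-1}\int Y\Phi\qquad\text{satisfies}\qquad|\zeta_0-\xi^+|\le\frac1{60}. \tag{4.3}$$

*Step 3: the equation.* For small $\beta>0$, let

$$f(s)=\lambda_2s-\beta H(s)\qquad(s\ge-6).$$

Then $f'(-6)>\lambda_1$ and $f'(+\infty)=\lambda_2-\beta\tau\delta/\alpha<b$. Extend $f$ smoothly to $\mathbb R$ with $f''>0$ and $f'(-\infty)=\lambda_1/2$. Put $g=-\Delta u-f(u)$, so that $u$ is a solution.

For $e\in B_\xi$ we have $u+e>-6$. The Newton successor $u+e^+$ of $u+e$ is therefore determined by

$$(\Delta+\lambda_2)e^+=\beta(We^++Y),\qquad e^+|_{\partial\Omega}=0. \tag{4.4}$$

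Write a solution of (4.4) as $e^+=\zeta\cdot\Phi+e^\perp$, with $e^\perp$ orthogonal to the eigenspace. On the orthogonal complement, $\Delta+\lambda_2$ has an inverse that is bounded in the maximum norm. Thus

$$\|e^\perp\|\le C\beta(\|e^+\|+\|Y\|).$$

Testing (4.4) with $\Phi$ gives $|\zeta-\zeta_0|\le C\|e^\perp\|$, and we also have $|\zeta_0|\le C\|Y\|$. For small $\beta$ it follows that

$$\|e^+-\zeta_0\cdot\Phi\|\le C\beta\|Y\|, \tag{4.5}$$

with $C$ independent of $e$ and $\beta$.

The same argument with $Y$ replaced by $0$ shows that the homogeneous problem has only the zero solution. By the Fredholm alternative, every point of $u+B_\xi$ is regular. The case $\xi=0$ shows that $u$ is a regular solution.

By (4.3) and (4.5), for small $\beta$ the Newton map sends $u+B_\xi$ into $u+B_{\xi^+}$. For $\xi\in Z$ these balls are at positive distance from one another. No sequence started in one of them converges. $\square$

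## 5. Numerical work

We apply Theorem 3.4 to the Lane–Emden equation, for which $f'$ is unbounded. Let $g=0$ and $f(s)=\max\{s,0\}^{1+p}$, with $0<p\le1$. Start from a constant $v_0\equiv M>0$, and put

$$\sigma=f'(M)=(1+p)M^p.$$

**Theorem 5.1.** *Let $\Omega$ be a smooth bounded domain, and let $\Lambda$ be as in Theorem 4.2.*

*(a) Newton's method converges to $0$ if and only if $\sigma<\lambda_1$.*

*(b) For each fixed $\sigma\in(\lambda_1,\Lambda)$ there is $p_0>0$ such that Newton's method converges to a positive solution whenever $p<p_0$.*

*(c) Let $\Omega=(0,1)$ and $k=\sqrt\sigma\in(\pi,2\pi)$. Newton's method converges to the positive solution if*

$$\frac{pM}{1+p}\Big(1+\frac1{|\cos(k/2)|}\Big)<\max_{0<\kappa<2\pi}\kappa^{2/p}\sin\frac\kappa2. \tag{5.1}$$

*For each $p\in(0,1]$, the values of $k$ satisfying (5.1) form an interval containing $[4\pi/3,\,3\pi/2]$. These intervals exhaust $(\pi,2\pi)$ as $p\to0$.*

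*Proof.* The solution $0$ is stable and regular, so Lemma 3.6 applies. Since $r(T'(v_0))=\sigma/\lambda_1$, part (a) is Lemma 3.3. In (b) and (c), condition (3.3) holds for the splittings used in Theorems 4.2 and 4.1 (with $c=0$), respectively. An unstable solution is nonzero and hence positive. It remains to verify (3.4).

(b) The first iterate satisfies

$$v_1=\sigma K\Big(v_1-\frac{pM}{1+p}\Big),\qquad t_1=\sigma\mu\Big(v_1-\frac{pM}{1+p}\Big).$$

By linearity, $t_1=CpM/(1+p)$, where $C$ depends only on $\Omega$ and $\sigma$.

Put $h=(I-\sigma K_0)^{-1}\psi$, $\bar t=M/\|h\|$ and $\bar v=\bar t h$. Then $0\le\bar v\le M$, so $f(\bar v)\le\sigma\bar v$ and $\bar v\ge P(\bar v)+\bar t\psi$. Finally, $\bar t>t_1$ for small $p$.

(c) Here

$$v_1(x)=\frac{pM}{1+p}\Big(1-\frac{\cos k(x-1/2)}{\cos(k/2)}\Big), \tag{5.2}$$

so $t_1=v_1(1/2)$ is the left side of (5.1). The function

$$\bar v(x)=\kappa^{2/p}\sin(\kappa\min\{x,1-x\})$$

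satisfies $-\bar v''=\kappa^2\bar v\ge f(\bar v)$ on each half of the interval. Therefore $\bar v\ge P(\bar v)+\bar v(1/2)\psi$, and (5.1) gives (3.4).

Put $\vartheta=k/2$. The logarithmic derivative of the left side of (5.1) with respect to $\vartheta$ is

$$\frac1\vartheta\Big(\frac2p-\frac{\vartheta\cot(\vartheta/2)}{|\cos\vartheta|}\Big).$$

The expression in parentheses increases on $(\pi/2,\pi)$. So (5.1) defines an interval.

Choose $\kappa=k$, and note that $M=k^{2/p}(1+p)^{-1/p}\le k^{2/p}/2$. Then (5.1) follows from

$$\frac{p}{2(1+p)}\Big(1+\frac1{|\cos\vartheta|}\Big)<\sin\vartheta.$$

This holds at $k=4\pi/3$ and at $k=3\pi/2$ for all $p\le1$. It holds at any fixed $k\in(\pi,2\pi)$ for small $p$. $\square$

**Remark 5.2.** Condition (3.4) cannot be dropped from Theorem 3.4. As $k\downarrow\pi$, the function (5.2) tends to $+\infty$ locally uniformly in $(0,1)$. Each eigenvalue of $-d^2/dx^2-f'(v_1)$ then tends to $-\infty$. For fixed $k$, all but finitely many of these eigenvalues are positive. By continuity, $\mathcal F'(v_1)$ is singular for a sequence of values $k\downarrow\pi$, although (3.3) holds.

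**Example 5.3.** Consider

$$v''+v^{3/2}=0,\qquad v(0)=v(1)=0,$$

with the nonlinearity extended by zero to negative arguments. The choice $\kappa=5\pi/3$ shows that the right side of (5.1) exceeds $375$. The left side is less than $348$ for $M=49$, and less than $357$ for $M=529$. Theorem 5.1 gives the following.

| Constant initial guess | Behavior of Newton's method |
|---|---|
| $0<M<4\pi^4/9=43.29\ldots$ | converges to $0$ |
| $M\ge4\pi^4/9$ | does not converge to $0$ |
| $49\le M\le529$ | converges to the positive solution |

We do not claim that the last interval is maximal.

The computation in [3, Example 4.1] concerns (4.1) with $N=101$ and $M=50$. In this case

$$\lambda_1=9.86\ldots<\sigma=10.60\ldots<\lambda_2=39.46\ldots,$$

so (3.3) holds. At the nodes, $v_1$ is given by (5.2), where $k=3.2569\ldots$ is now defined by $4N^2\sin^2(k/2N)=\sigma$. Hence $t_1=305.8\ldots$.

Take $\kappa=5\pi/3$ and $A=(2N\sin(\kappa/2N))^4$. Interpolate $A\sin\kappa x$ on the grid, restrict the result to $[0,1/2]$, and reflect it about $1/2$. As in the proof of Theorem 5.1(c), the resulting function satisfies (3.4), with

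$$\bar t=A\sin(\kappa/2)\cos(\kappa/2N)=375.5\ldots>t_1.$$

Theorem 3.4 therefore proves that this iteration converges to a positive solution of the difference equations.

The first step has length $\eta=255.8\ldots$, so the much smaller value of $\eta$ reported in [3] does not correspond to this initial guess. The Jacobian is singular at the constant vector $(2\lambda_1/3)^2=43.28\ldots$, which is at distance less than $7$ from $v_0$. Thus (2.1) fails, and no criterion that implies (2.1) covers this example.
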